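# Semi-supervised Learning of Bayesian Multinet Classifiers: Nearly Linear Label Complexity with Polynomially Many Unlabeled Samples, Logarithmic in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unlabeled data are expected to replace labels when a generative model is correct. We show that this can be true in the limit and false at every polynomial sample size. We study two-class Bayesian multinets on $d$ binary features. Each class has its own unknown graph, each feature has at most six parents and any number of children, and every table entry is at least $1/100$. For constant excess error, $O(d\log d)$ labels suffice without unlabeled data. Our main result is that, in the worst case over correctly specified models, a learner with $N\ge d$ samples still needs $d\exp(-O((\log\log N)^2))$ labels, even if it chooses which samples to label. This is $d^{1-o(1)}$ for every quasi-polynomial $N$. We also prove that $O(\log d)$ labels suffice with unlimited unlabeled data. The lower bound uses different variable orderings in the two classes, and the case of a shared graph remains open.

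**Keywords**

Semi-supervised learning, generative models, Bayesian multinets, structure learning, label complexity, identifiability.

## I. Introduction

The classical argument for unlabeled data has two steps. Unlabeled samples reveal the components of a mixture, and a few labels then attach names to the components [2], [3]. For two Gaussians, the first step takes polynomially many samples [4].

Cohen, Cozman, Sebe, Cirelo and Huang [1] showed that with an incorrect model, unlabeled data can instead increase the classification error. For Bayesian network classifiers they recommended searching for the structure, so that the model has a chance of being correct. They left open whether performance can be guaranteed with finitely many labeled and unlabeled samples.

We study that question under favorable assumptions. The model is correct, computation is free, the in-degree is bounded, and all table entries are bounded away from zero. The classifiers are Bayesian multinets, which use one network for each class [5], [6], [7]. For one such family, the worst-case number of labels needed for small constant excess error behaves as follows.

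| Unlabeled samples | Labels |
|---|---|
| none | $O(d\log d)$ suffice |
| up to $\exp(\exp(o(\sqrt{\log d})))$ | $d^{1-o(1)}$ are necessary |
| unlimited | $O(\log d)$ suffice |

The second line is the main result. It applies to every learner, including EM, structure search and pool-based active learning. The third line shows that the information is present in the feature distribution. Extracting it takes more than quasi-polynomially many samples.

Earlier limits on semi-supervised learning are of other kinds. Ben-David, Lu and Pál [8] consider learning without assumptions that link labels to features. Göpfert et al. [9] study when unlabeled data improve minimax rates. Ţifrea et al. [10] and Azar and Nadler [11] give finite sample bounds for Gaussian mixtures. We know of no earlier separation between polynomial and unlimited unlabeled samples for correctly specified networks with bounded in-degree and entries bounded away from zero.

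The third line rests on an identifiability statement. Known results treat mixtures of product distributions [12], [13], or mixtures of graphical models under separation, rank or genericity conditions [14], [15], [16]. A worst-case bound cannot assume such conditions, so we prove a version without them.

The lower bound comes from a way to compute inside a noisy network without leaving evidence in the auxiliary variables. It borrows von Neumann's reliable formulas [17], the feedback idea of noisy search [18], and arc reversal [19]. Its aim resembles Bennett's erasure of intermediate results [20]. The new step is a recursion in which the error of each arc reversal is repaired by further reversals, with superlinear convergence.

Section II states the results. Section III develops the construction, and Section IV derives the lower bound. Section V treats unlimited unlabeled data, and Section VI lists open questions.

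## II. Learning a multinet from labeled and unlabeled data

The class $C$ and the features $X_1,\dots,X_d$ take values in $\{-1,+1\}$. Logarithms are natural unless a base is shown. The *excess error* of a classifier is its probability of error minus the Bayes error.

*Definition 1:* $\mathcal P_d(k)$ is the set of distributions $p(c)\,p(\mathbf x|c)$ in which each $p(\cdot|c)$ is a Bayesian network with strictly positive tables and at most $k$ parents per feature. The two graphs may differ. $\mathcal M_d$ is the subset of $\mathcal P_d(6)$ in which all table entries are at least $1/100$.

A learner receives $N$ independent samples with hidden labels. It may reveal $N_l$ labels, chosen adaptively, and it then outputs a classifier. This includes the usual setting with $N_l$ labeled and $N-N_l$ unlabeled samples.

### A. No unlabeled data

We use two standard facts [21]. Empirical error minimization over a class of VC dimension $V$ comes within $O(\sqrt{V/N_l})$ of the best error in the class, in expectation. A union of $n$ classes of VC dimension at most $V$ has VC dimension $O(V+\log n)$.

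The Bayes classifier of $p\in\mathcal M_d$ is the sign of a sum of $2d$ functions of at most seven features each. For fixed graphs these are linear threshold functions in dimension $O(d)$, and there are $d^{O(d)}$ pairs of graphs. Labeled data alone therefore give expected excess error $O(\sqrt{d\log d/N_l})$.

### B. Finitely many unlabeled samples

*Theorem 1:* There is an absolute constant $c_0$ with the following property. Put
$$\Gamma(N)=\exp\big(c_0(\log\log N)^2\big),$$
and let $N\ge d\ge16$ and $1\le N_l\le d/\Gamma(N)$. For every learner there is a $p\in\mathcal M_d$, with Bayes error at most $1/d$, on which the expected classification error of the learner is at least
$$\frac12-\frac{N_l\,\Gamma(N)}{d}.\qquad\square$$

If $\log\log N=o(\sqrt{\log d})$, then $\Gamma(N)=d^{o(1)}$. The learner then needs $d^{1-o(1)}$ labels to beat guessing by a constant, although the classes are almost perfectly separable.

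### C. Unlimited unlabeled data

*Theorem 2:* For every $k$ there is a constant $K_k$ such that the following hold for all $d\ge2$.

(a) If $p,p'\in\mathcal P_d(k)$ have the same feature marginal, then there are a set $S$ of at most $K_k$ features and conditional probabilities $\rho$ such that
$$p(c,\mathbf x)=\sum_{c'}\rho(c\,|\,c',\mathbf x_S)\,p'(c',\mathbf x).\tag{1}$$

(b) A learner that knows the feature marginal achieves expected excess error $O_k(\sqrt{\log d/N_l})$ on $\mathcal P_d(k)$.

(c) For every $\varepsilon>0$, a finite number of unlabeled samples, depending only on $d$ and $\varepsilon$, gives expected excess error $\varepsilon+O(\sqrt{\log d/N_l})$ on $\mathcal M_d$. □

The next example shows what Theorem 1 must overcome.

*Example 1:* Let $\log_2 n$ features encode a uniform address $T$, and fix $s\in\{\pm1\}^n$. Each address has a block of bits. All these bits are fair, except that those in block $T$ have positive mean when $C=s_T$. The feature marginal does not depend on $s$, and a label is informative about only one coordinate of $s$. Thus $\Omega(n)$ labels are needed.

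If deterministic nodes are allowed, this is a network of bounded in-degree, since AND gates can compute the events $T=t$. With noisy gates, block $t$ responds to the class whenever its gate output is wrong. Correlations between the gates and the blocks then expose $s$, up to a global sign. Theorem 2 shows that this leak cannot be removed exactly. We will make it superpolynomially small. □

## III. Networks that conceal their computation

All variables in this section take values $\pm1$. A *network* is a conditional distribution of some outputs given some inputs, generated in the following way. The outputs are drawn in some order, each has at most six parents among the inputs and earlier outputs, and all table entries are at least $1/100$. A *kernel* is an arbitrary conditional distribution of one bit, and we specify it by its mean.

*Definition 2:* A kernel $\kappa(b|\mathbf x)$ is *realized with error $\eta$* by networks $F(b,\mathbf z|\mathbf x)$ and $G(\mathbf z|\mathbf x,b)$ if, for every $\mathbf x$,
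$$d_{\rm TV}\big(F(b,\mathbf z|\mathbf x),\ \kappa(b|\mathbf x)\,G(\mathbf z|\mathbf x,b)\big)\le\eta .$$
The *size* of the realization is the number of auxiliary variables in $\mathbf z$.

The network $F$ uses $\mathbf z$ to produce $b$. The network $G$ produces nearly the same $\mathbf z$ when $b$ is handed to it.

Fix a power of two $L\ge32$ and let $J=8L^2$. A function is *simple* if it is a ratio of two real polynomials of degree at most 9 in at most $L^3$ variables, with a denominator that is positive at every $\pm1$ point. All implicit constants in this section are absolute.

### A. Writing a function as a weighted sum of noisy bits

*Lemma 1:* There are weights $a_1,\dots,a_J>0$, with sum $A\le4$, that have the following property. For every simple $\psi$ with $|\psi|\le1$, there is a network $E$ with inputs $\mathbf x$ and $L^{O(1)}$ outputs, including $W_1,\dots,W_J$, such that for every $\mathbf x$,
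$$\Pr\Big(\big|\psi(\mathbf x)-\textstyle\sum_j a_jW_j\big|>e^{-L}\Big)\le34Le^{-L}.$$

**Proof.** We let $W_j$ be a noisy evaluation of the sign of the residual $\psi(\mathbf x)-\sum_{i<j}a_iW_i$.

After clearing the denominator, this is the sign of a polynomial of degree at most 10 in at most $L^3+J$ variables. It is therefore a linear threshold function of $L^{O(1)}$ monomials. A linear threshold function of $K$ bits has a formula of depth $O(\log K)$ with two-input gates. Indeed, its weights can be taken to be integers with $O(K\log K)$ bits [22], and such integers can be added in depth $O(\log K)$ [23]. The required sign thus has a formula of depth $O(\log L)$.

Convert the formula into a network recursively, as in [17]. A gate reads three independent copies of each of its two subformulas and takes the two majorities. It applies its operation and flips the result with probability $1/100$. Input variables are read directly. If each copy errs with probability at most $1/20$, the gate errs with probability at most $6/400+1/100<1/20$. The network has $6^{O(\log L)}$ nodes. Using fresh nodes for each $j$, we obtain a bit $W_j$ that has the correct sign with probability at least $0.95$, given all earlier evaluations.

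Divide the $J$ steps into rounds $r=0,\dots,2L-1$ of $4L$ steps each. In round $r$ use the weight $2^{-r}/(2L)$, so that $A<4$. Suppose that the residual is at most $2^{-r}$ in absolute value when round $r$ starts, as it is for $r=0$. Let $Z$ be the residual divided by the current weight, so that initially $|Z|\le2L$.

If $|Z|\ge1$, a correct step decreases $|Z|$ by one and an incorrect step increases it by one. If $|Z|<1$, the next value $Z'$ satisfies $|Z'|<2$. Since $0.95/e+0.05e<1/2$, the conditional expectation of $e^{|Z'|}$ is at most $\frac12e^{|Z|}+8$. At the end of the round,
$$\mathbb E\,e^{|Z|}\le2^{-4L}e^{2L}+16\le17 .$$
Hence $|Z|\le L$, which means a residual of at most $2^{-r-1}$, except with probability $17e^{-L}$. A union bound over the rounds finishes the proof, because $2^{-2L}\le e^{-L}$. □

### B. Reversing the arcs

Let $\tau_0=\tau_1=1/e$ and $\tau_{i+1}=\tau_i\tau_{i-1}$. For $i\ge1$ put
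$$u_i=\frac{\tau_{i-1}}{64J},\qquad g_i=\frac{\tau_i}{512J^2}.$$

*Definition 3:* A kernel has *level $i$* if its mean is $\lambda+\mu+\varphi$, where:

- $\lambda$ depends on at most two inputs, and $|\lambda|\le1/2$;
- $\lambda$ and $\mu$ together involve at most five inputs, and $|\mu|\le u_i$;
- $\varphi$ is simple, and $|\varphi|\le g_i$.

Only $\varphi$ prevents such a kernel from being a single node of a network.

*Lemma 2:* Every kernel of level 1 has a realization of size $L^{O(\log L)}$ and error $L^{O(\log L)}e^{-L}$.

**Proof.** We use downward induction on the level, starting at $I=2\log_2L$. Since $\tau_{i+2}\le\tau_i^2$, we have $\tau_I\le e^{-L}$. A kernel of level $I$ is therefore realized with size zero and error at most $e^{-L}$ by dropping $\varphi$.

Now let $\kappa$ have level $i<I$, and write $\beta=\lambda+\mu$.

*The forward network.* Apply Lemma 1 to $\varphi/g_i$, obtaining $E$ and $\mathbf W=(W_1,\dots,W_J)$. Place these bits at the leaves of a complete binary tree, and write $y_v$ for the bit at node $v$. Let $A_v$ be the total weight $a_j$ of the leaves below $v$. For an internal node $v$ with subtrees rooted at $v'$ and $v''$, draw $y_v$ with mean
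$$\lambda_v=\frac{A_{v'}\,y_{v'}+A_{v''}\,y_{v''}}{2A_v}.$$
Do this in a fixed order in which $v'$ and $v''$ precede $v$. Finally, draw $b$ with mean $\beta+\gamma y_{\rm root}$, where
$$\gamma=JAg_i\le\frac{\tau_i}{128J}.$$
This last node has at most six parents, and its mean is at most $3/4$ in absolute value. We have thus defined a network $F_0$.

*Its exact reversal.* Let $m_v^-$ and $m_v^+$ be the conditional expectations of $y_{\rm root}$, given $\mathbf W$ and the tree bits drawn so far, just before and just after $y_v$ is drawn. Each is a linear form in those bits and is bounded by 1. Moreover,
$$m_v^+-m_v^-=\omega_v(y_v-\lambda_v),\qquad \omega_v=2^{-{\rm depth}(v)}A_v/A\le1 .$$
Before any internal bit is drawn, the expectation is $\sum_ja_jW_j/(JA)$. A telescoping product gives
$$F_0=E\cdot\kappa_{\mathbf W}\cdot\prod_v\kappa_v.\tag{2}$$
Here $\kappa_{\mathbf W}$ is the kernel for $b$ with mean $\beta+g_i\sum_ja_jW_j$, and
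$$\kappa_v=\frac{1+y_v\lambda_v}{2}\cdot\frac{1+b(\beta+\gamma m_v^+)}{1+b(\beta+\gamma m_v^-)} .$$
Each $\kappa_v$ is a kernel for $y_v$, whose inputs are $\mathbf x$, $b$, $\mathbf W$ and the earlier tree bits. Its mean is
$$\lambda_v+\frac{b\gamma\omega_v(1-\lambda_v^2)}{1+b(\beta+\gamma m_v^-)}=\lambda_v+\mu_v+\varphi_v,$$
where
$$\mu_v=\frac{b\gamma\omega_v(1-\lambda_v^2)}{1+b\lambda},\qquad
\varphi_v=-\frac{\gamma\omega_v(1-\lambda_v^2)(\mu+\gamma m_v^-)}{\big(1+b(\beta+\gamma m_v^-)\big)(1+b\lambda)} .$$

*Each $\kappa_v$ has level $i+1$.* The function $\lambda_v$ depends on two bits, and $|\lambda_v|\le1/2$. The function $\mu_v$ involves these two bits, the bit $b$, and the at most two inputs of $\lambda$. It satisfies $|\mu_v|\le2\gamma\le u_{i+1}$.

The numerator of $\varphi_v$ has degree at most 7. Its denominator has degree at most 9 and is at least $1/8$. At most $2J+5\le L^3$ variables occur, so $\varphi_v$ is simple. Finally,
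$$|\varphi_v|\le8\gamma(u_i+\gamma)\le\frac{\tau_i}{16J}\cdot\frac{3\tau_{i-1}}{128J}\le g_{i+1}.$$
These bounds hold for all values of the inputs, including those for which the approximation in Lemma 1 fails.

*The realization.* By induction, realize each $\kappa_v$ by $(F_v,G_v)$, with fresh auxiliary variables and error at most $\eta_{i+1}$. Define
$$F=F_0\prod_vG_v,\qquad G=E\prod_vF_v .$$
Both are networks. In $F$, we run $F_0$ and then the $G_v$. In $G$, the bit $b$ is an input, and we run $E$ and then the $F_v$ in the order of the tree.

By (2), $F=E\,\kappa_{\mathbf W}\prod_v(\kappa_vG_v)$. By Lemma 1, replacing $\kappa_{\mathbf W}$ with $\kappa$ changes this distribution by at most $35Le^{-L}$ in total variation. Replacing each $\kappa_vG_v$ with $F_v$ changes it by at most $\eta_{i+1}$. The result of all the replacements is $\kappa G$. The errors $\eta_i$ and sizes $\sigma_i$ therefore satisfy
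$$\eta_i\le35Le^{-L}+J\eta_{i+1},\qquad\sigma_i\le L^{O(1)}+J\sigma_{i+1}.$$
There are $2\log_2L$ levels, which gives the stated bounds. □

## IV. The lower bound

We now rebuild Example 1, placing each biased bit in a module supplied by Lemma 2.

**Proof of Theorem 1.** Let $L$ be the smallest power of two that is at least $\max(L_0,8\log N)$. Choose the absolute constant $L_0\ge32$ so that the error in Lemma 2, plus $e^{-L}$, is at most $e^{-L/2}$. Note that $e^{-L/2}\le N^{-4}$.

Put $g=g_1$ and $R=\lceil8L/g^2\rceil$. Let $\sigma$ be one plus the size bound in Lemma 2. Since $L=O(\log N)$, we can choose $c_0$ so that $4R\sigma\le\Gamma(N)$. The hypotheses give $\Gamma(N)\le d$. Let $n=2^\ell$ be the largest power of two with $2nR\sigma\le d$. Then $n\ge d/\Gamma(N)$.

*The distributions.* The first $\ell$ features are fair bits and form the address $T$. For each $t\in\{\pm1\}^\ell$, consider the kernel with input $T$ and mean
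$$\frac{g}{1+e^L\,{\rm dist}(T,t)},$$
where dist is the Hamming distance. Since dist is affine in $T$, this kernel has level 1. Its mean is $g$ when $T=t$, and at most $e^{-L}$ otherwise. Let $(F_t,G_t)$ realize it.

A *module* for $t$ is a set of features $(b,\mathbf z)$. It is *on* if it is generated by $F_t$. It is *off* if $b$ is a fair bit and $\mathbf z$ is generated by $G_t$. Use $R$ modules for each $t$, all independent given the class and the address. This takes at most $\ell+nR\sigma\le d$ features. Any remaining features are independent fair bits.

For $s\in\{\pm1\}^n$, define $p_s$ as follows. The class $C$ is uniform, and the modules for $t$ are on exactly when $s_t=C$. Each class-conditional distribution is a network, so $p_s\in\mathcal M_d$.

Define also an ideal distribution $\tilde p_s$. In it, each bit $b$ in a module for $t$ has mean $g$ if $T=t$ and $s_t=C$, and mean zero otherwise. Every $\mathbf z$ is then generated by the corresponding $G_t$. An off module already has its ideal distribution. An on module is within $N^{-4}$ of it, for every $T$. There are at most $d\le N$ modules, so
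$$d_{\rm TV}(p_s,\tilde p_s)\le N^{-3}.\tag{3}$$

*The Bayes error.* Let $H=Cs_T$. Under $\tilde p_s$, the $R$ bits $b$ for address $T$ have mean $g$ if $H=1$ and mean zero if $H=-1$. Compare their average with $g/2$. By Hoeffding's inequality, this recovers $H$, and hence $C$, except with probability $e^{-Rg^2/8}\le e^{-L}$. By (3), the Bayes error of $p_s$ is at most $e^{-L}+N^{-3}\le1/d$.

*The learner's error.* Draw $s$ uniformly, and first let the training samples and one test sample come from $\tilde p_s$. The law of $(\mathbf X,H)$ does not depend on $s$, and $C=Hs_T$.

Give the learner all the training values of $H$. Revealing a label then amounts to querying one coordinate of $s$. The test address is uniform and independent of the training process, so it is among the queried addresses with probability at most $N_l/n$. Otherwise $s_T$ is still uniform, given everything the learner has seen and the test pair $(\mathbf X,H)$. The expected error is therefore at least $\frac12-N_l/(2n)$.

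Now replace the $N+1$ samples by samples from $p_s$. By (3), the expected error changes by at most $(N+1)N^{-3}\le1/d$. Thus, for some $s$, it is at least
$$\frac12-\frac{N_l\Gamma(N)}{2d}-\frac1d\ \ge\ \frac12-\frac{N_l\Gamma(N)}d.\qquad\square$$

The proof also bears on incorrect models. The distributions $\tilde p_s$ all have exactly the same feature marginal, and they lie within $N^{-3}$ of $\mathcal M_d$. If a modeling error of that size is allowed, the lower bound holds even with unlimited unlabeled data.

## V. What unlimited unlabeled data determine

In this section we code features by $0$ and $1$, and write functions as real multilinear polynomials. The logarithm of a positive Bayesian network with in-degree $k$ has degree at most $k+1$. Equality of two feature marginals is thus a linear relation among four exponentials of polynomials.

We need a discrete analogue of Borel's theorem on such relations [24]. As in the classical argument, a determinant lowers the degree.

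### A. Linear relations among exponentials

A polynomial of degree $e\ge1$ is *$K$-spread* if it has $K$ monomials of degree $e$, with nonzero coefficients, on pairwise disjoint sets of variables.

*Lemma 3:* For all $r,M\ge1$ there are constants $K(r,M)$ and $D(r,M)$ with the following properties. Let $f_1,\dots,f_m$, with $m\le M$, be polynomials on a Boolean cube whose pairwise differences have degree at most $r$.

(i) If all pairwise differences are $K(r,M)$-spread, then $e^{f_1},\dots,e^{f_m}$ are linearly independent.

(ii) Suppose that $\sum_j\alpha_je^{f_j}=0$ identically. Then there is a decision tree of depth at most $D(r,M)$ with the following property at each leaf. If the indices are grouped according to whether $f_j-f_l$ is constant on the leaf, then the sum over each group vanishes on the leaf.

The proof uses one auxiliary estimate.

*Lemma 4:* For every $D$ and $\eta>0$ there is a $B$ with the following property. Take $B$ linear forms in independent fair bits. Suppose that each form has a nonzero coefficient on a designated bit, and that these designated bits are distinct. Then more than $D$ of the forms are nonzero with probability at least $1-\eta$.

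**Proof.** Let $t=\lceil4/\eta^2\rceil$. A form with at least $t$ nonzero coefficients vanishes with probability at most $t^{-1/2}$ [25]. If there are $2D+2$ such forms, Markov's inequality shows that at least half of them vanish with probability at most $2t^{-1/2}\le\eta$.

Otherwise, at least $B-2D-2$ forms involve fewer than $t$ bits each. Greedily choose at least $(B-2D-2)/t$ of them, so that no chosen form has its designated bit in an earlier chosen form. Each is nonzero with conditional probability at least $1/2$, given the values of the earlier ones. A binomial tail bound finishes the proof for large $B$. □

**Proof of Lemma 3.** *Statement (i) implies (ii), for the same $r$.* Let $K=K(r,M)$. Suppose that, on the current subcube, some difference is neither constant nor $K$-spread. Query all variables in a maximal disjoint family of its top-degree monomials. This is a standard step from query complexity [26]. It uses fewer than $rK$ queries and lowers the degree of that difference on every branch. No degree increases, so each branch has at most $rM^2$ such steps. At a leaf, apply (i) to one representative of each group.

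*Statement (i) for $r=1$.* Take $K=M$, and consider $\Phi=\sum_j\alpha_je^{f_j-f_1}$ with $\alpha_1\ne0$. For each $j\ge2$, choose a different variable on which $f_j-f_1$ has a nonzero coefficient $\theta_j$. The operation
$$\Phi\mapsto\Phi|_{\text{variable}=1}-e^{\theta_j}\,\Phi|_{\text{variable}=0}$$
removes term $j$. It multiplies every other term by a constant, and this constant is nonzero for term 1. After all $m-1$ operations, a nonzero constant remains. So $\Phi$ cannot vanish on any subcube in which the chosen variables are free. In particular,
$$\Pr(\Phi\ne0)\ge2^{-M}\quad\text{at a uniform point.}\tag{4}$$

*Statement (i) for $r\ge2$, assuming (ii) for $r-1$.* Let $D=D(r-1,M!)$. Take $B\ge M$ from Lemma 4, with $\eta=2^{-M^2}/(2\,M!)$, and let $K=rBM^2$.

Greedily choose $B$ top-degree monomials of each pairwise difference, with all chosen monomials disjoint. Mark one variable in each. Write $\mathbf x$ for the marked variables and $\mathbf y$ for all the others. Draw $\mathbf x^1,\dots,\mathbf x^m$ independently and uniformly.

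Suppose that the exponentials are linearly dependent. Then $\det[e^{f_j(\mathbf x^a,\mathbf y)}]_{a,j}=0$ for every $\mathbf y$. Dividing by the product of the diagonal entries gives
$$\sum_\pi{\rm sgn}(\pi)\,e^{h_\pi(\mathbf y)}=0,\qquad h_\pi(\mathbf y)=\sum_a(f_{\pi(a)}-f_a)(\mathbf x^a,\mathbf y),\tag{5}$$
where $\pi$ ranges over permutations. Let $e(\pi)$ be the largest degree of a difference $f_{\pi(a)}-f_a$. These differences sum to zero, so all monomials with no marked variable cancel in $h_\pi$. Hence $h_\pi$ is constant if $e(\pi)\le1$, and otherwise has degree at most $e(\pi)-1$.

Partition the indices into blocks, with $j$ and $l$ in the same block when $f_j-f_l$ is affine. The permutations with $e(\pi)\le1$ are exactly those that preserve the blocks. Their total contribution to (5) is a positive multiple of
$$\prod_{\text{blocks }Q}\det\big[e^{f_j(\mathbf x^a,\mathbf 0)}\big]_{a,j\in Q}.$$
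Within a block, the differences are affine and each involves at least $M$ marked variables. By (4), each successive row leaves the span of the earlier rows of its block with probability at least $2^{-M}$. The product is therefore nonzero with probability at least $2^{-M^2}$.

Next let $e(\pi)=e\ge2$, attained at the index $a$. Take a chosen monomial of $f_{\pi(a)}-f_a$, and delete its marked variable $x_i$. The coefficient of the remaining monomial in $h_\pi$ is a linear form in the bits of $\mathbf x^1,\dots,\mathbf x^m$. This form has a nonzero coefficient on $x_i^a$. By Lemma 4, except with probability $\eta$, the polynomial $h_\pi$ has more than $D$ disjoint monomials of its top degree $e-1$. It is then nonconstant on every subcube that fixes at most $D$ variables.

With positive probability, all these events hold together. Fix such an outcome and apply (ii) to (5). At any leaf, the group of the identity permutation consists exactly of the block-preserving permutations. Their sum is nonzero, which is a contradiction. □

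### B. From identifiability to labels

**Proof of Theorem 2.** (a) Apply Lemma 3(ii), with $r=k+1$ and $M=4$, to
$$\sum_cp(c,\mathbf x)-\sum_{c'}p'(c',\mathbf x)=0.$$
Let $S$ be the set of all features queried in the tree, so that $|S|\le K_k:=2^{D(k+1,4)}$.

At a leaf, the terms in a group are proportional, and the terms from $p$ have the same sum as those from $p'$. For a class $c'$ of $p'$, let $\rho(c|c',\mathbf x_S)$ be the share of $p(c,\mathbf x)$ among the terms from $p$ in the group of $c'$. This share is constant on the leaf, and it is zero for $c$ outside the group. If the group has no mass, choose $\rho$ arbitrarily. This gives (1).

(b) Choose any $p'\in\mathcal P_d(k)$ with the given marginal. By (1), a Bayes classifier of $p$ belongs to
$$\mathcal H(p')=\Big\{\mathbf x\mapsto{\rm sign}\big(\xi(\mathbf x_S)+\zeta(\mathbf x_S)\,p'(+1|\mathbf x)\big):\ |S|\le K_k,\ \ \xi,\zeta\text{ real-valued}\Big\}.$$
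For fixed $S$, these are linear threshold functions in dimension at most $2^{K_k+1}$. There are at most $(d+1)^{K_k}$ choices of $S$. So $\mathcal H(p')$ has VC dimension $O_k(\log d)$, and empirical error minimization gives the bound.

(c) We claim that there is a $\delta>0$ with the following property. Whenever $p,p'\in\mathcal M_d$ have marginals within $\delta$, some right-hand side of (1) is within $\varepsilon/2$ of $p$ in $\ell_1$. If not, take counterexamples with $\delta\to0$. Since $\mathcal M_d$ is compact, a subsequence converges to a pair with equal marginals. Part (a) for this pair gives $S$ and $\rho$ that work for all late members of the subsequence, a contradiction.

The Bayes classifier of that right-hand side lies in $\mathcal H(p')$ and has excess error at most $\varepsilon/2$ under $p$. Now choose $p'\in\mathcal M_d$ with marginal closest to the empirical distribution of the unlabeled samples. The feature space is finite. Hence, for a sample size depending only on $d$ and $\varepsilon$, this marginal is within $\delta$ of the truth with probability at least $1-\varepsilon/2$. Conclude as in (b). □

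## VI. Summary and Discussion

The results can be stated briefly as follows.

1. For correctly specified two-class multinets with in-degree six and entries at least $1/100$, quasi-polynomially many unlabeled samples reduce the worst-case number of labels by only a factor $d^{o(1)}$. Choosing the labeled samples actively does not change this.

2. For the same family, unlimited unlabeled data reduce the number of labels to $O(\log d)$. The feature marginal determines the model up to a relabeling that depends on boundedly many features.

3. The two regimes differ because networks with different orderings can agree to superpolynomial accuracy on all inputs but one, and disagree noticeably on that input.

The analysis in [1] identified incorrect models as an obstacle to using unlabeled data. Theorem 1 identifies a second obstacle, which remains when the family being searched contains the truth. It is a worst-case statement and does not predict behavior on a particular dataset.

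Several questions remain.

- Does the lower bound hold when both classes share one graph, as in the classifiers of [1]? Our modules are on in one class and off in the other, and the two modes use different orderings. Some features also have a number of children that grows with $d$.
- How many unlabeled samples suffice for $O(\log d)$ labels? Theorem 1 shows that $\exp(\exp(\Omega(\sqrt{\log d})))$ are necessary. Theorem 2(c) gives only finiteness.
- How small can $K_k$ be? Our proof gives a tower of exponentials whose height grows with $k$.
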